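# The Saturation Order of Coherent Scenario Discretizations of the Conditional Value-at-Risk

Claude

*Autonomous unpublished manuscript*

**Abstract.** Risk-averse PDE-constrained optimization problems are solved by replacing the risk measure with a function of finitely many scenarios. If this function is coherent, convex problems remain convex. We ask how accurate such a replacement can be. Suppose the $M$ uncertain parameters have a density on a cube that is bounded above and away from zero. For the conditional value-at-risk, the least worst-case error over the unit ball of $C^r$ with $Q$ fixed scenarios is of order $Q^{-\min\{r,M+2\}/M}$. The bounds match up to constants if $r\ne M+2$, and up to a factor $Q^{o(1)}$ if $r=M+2$. Thus the rate saturates at $Q^{-1-2/M}$. Mixing in any positive fraction of the mean removes the saturation. For the uniform density, quadrature of the plus function, smoothed or not, has error at least of order $W^{-2}Q^{-1/2-2/M}$, where $W$ is the sum of the absolute weights. The upper bound rests on a one-sided sampling inequality, which also covers higher-moment risk measures. For linear state equations with $C^r$ data, the same rate holds for the optimal values. Cost is measured by the number of scenarios only.

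**Key words.** PDE Optimization, Conditional Value-at-Risk, Saturation, Sampling Inequalities

**AMS subject classifications.** 41A40, 49M25, 65D32, 90C15

## 1. Introduction

In this paper, we determine how accurately the conditional value-at-risk (CVaR) can be discretized without losing coherence in the sense of [1]. The question arises from the work of Kouri and Surowiec [9] on PDEs with uncertain coefficients, where every scenario costs a PDE solve. They use two discretizations. Monte Carlo sampling preserves coherence, and hence convexity, but converges slowly. Sparse grids can exploit smooth dependence on the parameters. However, their negative weights can destroy monotonicity and convexity, and the accompanying smoothing of the plus function destroys positive homogeneity.

Both methods insert a quadrature rule into the formula of Rockafellar and Uryasev [15]. Yet any coherent risk measure on $\mathbb R^Q$, applied to $Q$ scenario costs, preserves convexity with the same number of PDE solves per evaluation. How good is the best one? We have not found this question in the literature.

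For $M$ parameters on a cube, with a density bounded above and away from zero, we show that the least worst-case error over the unit ball of $C^r$ is of order
$$Q^{-\min\{r,\,M+2\}/M}.$$
The upper bound loses a factor $Q^{o(1)}$ when $r=M+2$. Coherence therefore costs nothing in rate below smoothness $M+2$, and smoothness beyond $M+2$ does not improve the exponent. The lower bound requires only monotonicity and translation equivariance. For $r>M+2$ and the uniform density, the optimal rules beat all positive quadrature rules by a factor of order at least $\sqrt Q$, whatever the smoothing parameter. Up to logarithms, they beat the usual sparse grids by the same factor.

Two classical results frame this answer. The expectation has the rate $Q^{-r/M}$ for every $r$ [2], and positive weights attain it; see [14] for recent work on positive quadrature. Positive linear operators, by contrast, saturate at smoothness two [8]. For the higher-moment risk measures of order $p$ [10], we find the saturation order $2+M/p$. This equals $M+2$ for CVaR and tends to two as $p\to\infty$.

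Existing rates for CVaR include those for Monte Carlo [3] and randomized quasi-Monte Carlo [7]. For the latter, the root mean square error is $Q^{-1/2-1/(4M-2)+o(1)}$ under regularity assumptions. Quadrature of positive parts of affine functions is the zonoid approximation problem, whose exponent is $1/2+3/(2M)$ [4, 11]. One can also take the CVaR of a high-order interpolant. This attains $Q^{-r/M}$, but by our lower bound it cannot remain monotone in the data when $r>M+2$.

Our main tool is a bound on the positive part of a smooth function that is *nonpositive* at the nodes. The closest results we know are sampling inequalities for functions that *vanish* at the nodes [13]. These depend only on the fill distance, whereas the one-sided inequality can fail on tensor grids. Our proof uses $\varepsilon$-nets [6] and Yomdin's method of studying near-critical points through Taylor polynomials and semialgebraic geometry [16]. The new step converts the branching of near-critical points across scales into a lower bound on the volume of a level band.

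Section 2 states the problem. Section 3 identifies the best rule on given scenarios and proves the lower bounds. Section 4 proves the sampling inequality. Section 5 derives the optimal rates and applies them to optimal control.

## 2. Problem Formulation

Let $\Xi=[0,1]^M$ carry a probability density $\rho$ with $0<\rho_0\le\rho\le\rho_1<\infty$. For $0<\beta<1$ and $1\le p<\infty$, set
$$\sigma_p[X]=\inf_{t\in\mathbb R}\Big\{t+\frac1{1-\beta}\|(X-t)^+\|_{L^p_\rho}\Big\},\qquad r^*=2+\frac Mp. \tag{2.1}$$
Then $\sigma_1=\mathrm{CVaR}_\beta$. A risk measure is *monetary* if it is monotone and translation equivariant. It is *coherent* if it is also convex and positively homogeneous. Each $\sigma_p$ is coherent [10], and $\sigma_p\ge\mathbb E$.

The control problem of [9] is to minimize over $\mathcal Z=L^2(\Omega_c)$
$$J(z)=\tfrac12\sigma[T(\cdot;z)]+\tfrac\alpha2\|z\|_{\mathcal Z}^2,\qquad T(\xi;z)=\|u(\xi;z)-\bar u\|^2_{L^2(\Omega_o)}, \tag{2.2}$$
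where $\alpha>0$ and $u(\xi;z)$ solves the state equation.

For real $r>0$, let $C^r$ be the space of functions with bounded derivatives up to order $\lceil r\rceil-1$, those of highest order being Hölder continuous with exponent $r-\lceil r\rceil+1$. We write $\|\cdot\|_r$ for its norm.

A *rule with $Q$ scenarios* is a set $S\subset\Xi$ with $1\le\#S\le Q$ together with a map $R:\mathbb R^S\to\mathbb R$. We write $R[X]$ for $R(X|_S)$ and define the error
$$e(R)=\sup_{\|X\|_r\le1}\big|R[X]-\sigma[X]\big|.$$
Replacing $\sigma$ by $R$ in (2.2) gives the discrete objective $J_Q$. Positive constants $c,C$ may depend on $M,r,p,\beta,\rho$ and on any parameter shown as a subscript.

## 3. Scenario Rules

**3.1. The Best Rule on Given Scenarios.** For a coherent risk measure $\sigma$, define
$$\Delta(S)=\sup_{\|X\|_r\le1}\big(\sigma[X]-\max_SX\big)\ge0.$$
An extension argument of Hahn–Banach type, familiar from optimal recovery, reduces our question to this quantity.

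**Lemma 3.1.** *Every monetary rule on $S$ has $e(R)\ge\Delta(S)/2$. Conversely, for any $\Delta\ge\Delta(S)$, the rule*
$$R(y)=\inf_{v\in C^r(\Xi)}\Big\{\sigma[v]+\Delta\|v\|_r+\max_S(y-v)\Big\} \tag{3.1}$$
*is coherent and satisfies $|R[X]-\sigma[X]|\le\Delta\|X\|_r$ for all $X\in C^r(\Xi)$.*

*Proof.* If $R$ is monetary and $\|X\|_r\le1$, then
$$\sigma[X]\le R[X]+e(R)\le R[0]+\max_SX+e(R)\le\max_SX+2e(R).$$
Now consider (3.1). The choice $v=X$ gives $R[X]\le\sigma[X]+\Delta\|X\|_r$. For every $v$,
$$\sigma[X]\le\sigma[v]+\sigma[X-v]\le\sigma[v]+\max_S(X-v)+\Delta\|v\|_r+\Delta\|X\|_r,$$
which gives the reverse bound. In particular, $R(0)=0$. Moreover, $R$ is finite, since every $y$ is the restriction of a smooth function. The expression in braces is jointly sublinear in $(y,v)$, and it is monotone and translation equivariant in $y$. Hence $R$ is coherent. ∎

**3.2. Saturation.** We next bound $\Delta(S)$ from below.

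**Theorem 3.2.** *For $\sigma=\sigma_p$, every monetary rule with $Q$ scenarios has $e(R)\ge cQ^{-\min\{r,r^*\}/M}$.*

*Proof.* Divide $\Xi$ into $\lceil(2Q)^{1/M}\rceil^M$ equal cubes. At least half of them have no point of $S$ in their interior. Placing a scaled bump in each of these gives $X\ge0$ with $X|_S=0$, $\|X\|_r\le1$ and $\sigma_p[X]\ge\mathbb E[X]\ge cQ^{-r/M}$. This is the argument of [2].

For the second bound, fix a smooth $\chi\ge0$ that equals one on a small cube in $\Xi$ and satisfies
$$\kappa:=(1-\beta)^{-1}\Pr[\chi=0]^{1/p}>1.$$
The small cube contains a ball $B(a,h)$ with $h=cQ^{-1/M}$ that misses $S$. Put
$$X(\xi)=\chi(\xi)\,(h^2-|\xi-a|^2).$$
Then $X\le0$ on $S$, $\|X\|_r\le C$, and $m:=\|X^+\|_{L^p_\rho}\ge ch^{r^*}$. For $t\ge0$, the expression minimized in (2.1) is at least $m$. For $t<0$, it is at least both $(\kappa-1)|t|$ and $m-|t|$. Thus $\sigma_p[X]\ge(1-1/\kappa)m$. Lemma 3.1 completes the proof. ∎

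The same construction in the first variable alone gives $\Delta(S)\ge cQ^{-3/M}$ for CVaR on a tensor grid. For $M\ge2$ and $r>3$, such grids therefore cannot attain the rate in Theorem 3.2.

**3.3. Quadrature-Based Rules.** Fix a convex $\phi\in C^2(\mathbb R)$, in the classical sense, with $\phi''$ and $\phi-(\cdot)^+$ bounded. Put $(x)^+_\varepsilon=\varepsilon\phi(x/\varepsilon)$ and $(x)_0^+=x^+$. This includes all the smoothings in [9]. For nodes $\xi_1,\dots,\xi_Q$ and real weights with $\sum_i\omega_i=1$, let
$$R_\varepsilon(y)=\inf_t\Big\{t+\frac1{1-\beta}\sum_i\omega_i(y_i-t)^+_\varepsilon\Big\},\qquad W=\sum_i|\omega_i|.$$
Positive rules have $W=1$, and the usual sparse grids have $W=O((\log Q)^{M-1})$. The next proof adapts the Fourier method of discrepancy theory [12].

**Proposition 3.3.** *If $\rho\equiv1$ and $\sigma=\mathrm{CVaR}_\beta$, then $e(R_\varepsilon)\ge c_\phi W^{-2}Q^{-1/2-2/M}$ for all $\varepsilon\ge0$.*

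*Proof.* First let $\varepsilon=0$. Let $g$ be smooth and $\mathbb Z^M$-periodic, with $\|g\|_r\le1$ and $\Pr[g\ne0]\le\min\{\beta,1-\beta\}$. Zero is a $\beta$-quantile of every translate of $g$, so each translate has CVaR equal to $\mathbb E[g^+]/(1-\beta)$. Taking $t=0$ in $R_0$ gives
$$D(a):=\sum_i\omega_ig^+(\xi_i-a)-\mathbb E[g^+]\ge-e(R_0).$$
Since $D$ has mean zero, $\|D\|_{L^1}\le2e(R_0)$. With $\hat\omega(k)=\sum_j\omega_je^{2\pi ik\cdot\xi_j}$, it follows that
$$|\hat\omega(k)|\,|\widehat{g^+}(k)|\le2e(R_0),\qquad k\in\mathbb Z^M\setminus\{0\}. \tag{3.2}$$

Let $n=\lceil(2Q)^{1/M}\rceil$ and $L=n^M$. The Hermitian matrix $(\hat\omega(k-l))_{k,l\in\{1,\dots,n\}^M}$ has unit diagonal and rank at most $Q$. Its squared Frobenius norm is therefore at least $L^2/Q\ge L+L^2/(2Q)$. Hence some $k$ with $0<|k|\le CQ^{1/M}$ has $|\hat\omega(k)|\ge(2Q)^{-1/2}$.

Take for $g$ the periodization of $\chi(\xi)\,k\cdot\xi/|k|$, where $\chi\ge0$ is a fixed small radial bump at the origin. Integration by parts along $k$ gives $|\widehat{g^+}(k)|=c|k|^{-2}+O(|k|^{-3})$. For bounded $|k|$, use a fixed narrow nonnegative bump instead. In both cases (3.2) yields $e(R_0)\ge cQ^{-1/2-2/M}$.

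Now let $\varepsilon>0$, and allow constants to depend on $\phi$. Taylor expansion at the minimizing $t$ for $y=0$ gives
$$R_\varepsilon(y)+R_\varepsilon(-y)\le2R_\varepsilon(0)+CW\|y\|_\infty^2/\varepsilon.$$
Fix a nonconstant $X$ with $\|X\|_r=1$, so that $c_0=\sigma[X]+\sigma[-X]>0$. Testing with $\pm bX$ gives
$$c_0b\le4e(R_\varepsilon)+CWb^2/\varepsilon,\qquad0<b\le1.$$
Thus $e(R_\varepsilon)\ge c\min\{1,\varepsilon/W\}$, which settles the case $\varepsilon\ge W$. Otherwise, $e(R_0)\le e(R_\varepsilon)+CW\varepsilon\le CW^2e(R_\varepsilon)$. ∎

## 4. A One-Sided Sampling Inequality

Until Theorem 4.5, we assume that $r>2$ and put $\nu=M/(r-2)$. We fix $v\in C^r(\mathbb R^M)$ with $\|v\|_r\le1$. Cubes are axis-parallel, $|A|$ denotes volume, and $h\le1$ is a power of two. If $q$ is a cube of side $\ell\le1$, let $P_q$ be the Taylor polynomial of $v$ of degree $\lceil r\rceil-1$ at its center. Then
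$$|D^i(v-P_q)|\le C\ell^{r-i}\quad\text{on }q,\qquad i=0,1,2. \tag{4.1}$$

**4.1. The Nodes.** We superimpose nets at all dyadic scales.

**Lemma 4.1.** *There is a $\mathbb Z^M$-periodic set $S_h$, depending only on $M,r,h$, that has at most $Ch^{-M}$ points in $[0,1)^M$, meets every dyadic cube of side $h$, and has the following property. If $v\le0$ on $S_h$, then for $0<s\le1$ and every ball $B$ of radius $\ell$,*
$$|B\cap\{v>s/2\}|\le C(1+\ell s^{-1/r})^M\,h^M\log^3(2+\ell/h). \tag{4.2}$$

*Proof.* The sets $q\cap\{P>0\}$, with $q$ a box and $P$ a polynomial of degree less than $r$, form a family of finite VC dimension. By the net theorem [6], for any probability measure and $0<\eta\le1/2$, some set of $C\eta^{-1}\log(1/\eta)$ points meets every member of measure at least $\eta$.

For $0\le j\le\log_2(1/h)$, place such a net in each dyadic cube of side $2^jh$ in $[0,1)^M$. Use normalized volume and $\eta=\min\{1/2,(j+1)^32^{-jM}\}$. Level $j$ contributes at most $Ch^{-M}(j+1)^{-2}$ points. Let $S_h$ be the periodic extension of the union.

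If $q$ has side $\ell'\le1$ and $P\le0$ on $q\cap S_h$, the smallest level with $2^jh\ge\ell'$ gives
$$|q\cap\{P>0\}|\le Ch^M\log^3(2+\ell'/h).$$
Cover $B$ by $C(1+\ell s^{-1/r})^M$ cubes of side $\min\{\ell,cs^{1/r}\}$, with $c$ so small that $|v-P_q|\le s/4$ on each. On such a cube, $\{v>s/2\}\subset\{P_q>s/4\}\subset\{v>0\}$. The last bound, applied to $P_q-s/4$, proves (4.2). ∎

**4.2. Counting Near-Critical Points.** The *complexity* of a semialgebraic set bounds the number of variables and the number and degrees of its defining polynomials. It places no restriction on their coefficients. We use the following standard facts from [5] and [16, Chs. 3–5]. The constants depend only on the complexity of $A$, which is assumed to lie in a ball of radius $\ell$.

- **(S1)** A fixed first-order formula with real parameters, applied to sets of bounded complexity, defines a set of bounded complexity. If $\pi$ is linear, there is $\Sigma\subset A$ of bounded complexity that $\pi$ maps bijectively onto $\pi A$, and $\dim\Sigma=\dim\pi A$.
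- **(S2)** The set $A$ has at most $C$ connected components, each of bounded complexity. Two points of one component are joined in it by a curve of length at most $C\ell$.
- **(S3)** If $\dim A\le j$ and $0<\delta\le\ell$, then $C(\ell/\delta)^j$ balls of radius $\delta$ cover $A$.
- **(S4)** If $A\subset\mathbb R^M$ and every rank-$j$ orthogonal projection of $A$ has $j$-volume at most $\eta\ell^j$, then $C(K^{j-1}+\eta K^M)$ balls of radius $\ell/K$ cover $A$, for all $K\ge1$.

Fact (S4) follows from the bound $C\sum_iV_i(A)\delta^{-i}$ on the covering number in terms of Vitushkin variations [16, Ch. 3]. Indeed, by (S2), $V_i(A)$ is at most $C$ times the largest volume of a rank-$i$ projection. Thus $V_i(A)\le C\ell^i$ for $i<j$, and Fubini's theorem gives $V_i(A)\le C\eta\ell^i$ for $i\ge j$.

Fix $0<s\le1$ and an integer $K\ge2$. For $s^{1/r}\le\ell\le1$, define
$$w(\ell)=(s\ell^{2-r})^{1/2}.$$
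This function is decreasing, and it satisfies $w(\ell)\le s^{1/r}\le\ell$ and $\ell^{r-2}w(\ell)=s/w(\ell)$.

Let $q$ be a cube of side $\ell$, and write $P=P_q$ and $w=w(\ell)$. Set
$$N_q=\{y\in q:|\nabla P(y)|\le C_0\ell^{r-1}\}.$$
By (4.1), we can choose $C_0$ so that $N_q$ contains every $y\in q$ with $|\nabla v(y)|\le\ell^{r-1}$. For $y\in q$, let $U_q(y)$ consist of the points $y'\in q$ with
$$|y'-y|\le\theta w,\qquad|\nabla P(y')-\nabla P(y)|\le\theta s/w,$$
$$|P(y')-P(y)-\nabla P(y)\cdot(y'-y)|\le\theta s.$$
Here $0<\theta\le1/(M+1)$ is a constant. By (4.1), the last two inequalities hold for $v$ with $C\theta$ in place of $\theta$. Put $s_0=s/(2M+2)$. We fix $\theta=\theta(M,r)$ so small that
$$|\nabla v(y')-\nabla v(y)|\le s/w,\qquad|v(y')-v(y)|\le s_0 \tag{4.3}$$
whenever $y'\in U_q(y)$ and $|\nabla v(y)|\le(M+1)s/w$. Since $D^2v$ is bounded, we may also require that
$$|v-v(y)|\le s_0\ \text{ on }B(y,\theta\sqrt s)\qquad\text{if }|\nabla v(y)|\le(M+1)\sqrt s. \tag{4.4}$$

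Let $\eta=(\theta/K)^M$ and $1\le j\le M$. For a semialgebraic $A\subset N_q$, let $\Theta_j(A,q)$ be the set of $y\in A$ such that some rank-$j$ orthogonal projection of $A\cap U_q(y)$ contains a $j$-dimensional ball of radius $\eta w$. By (S1), its complexity is bounded in terms of $M$, $r$ and the complexity of $A$. In particular, this bound does not depend on $K$.

**Lemma 4.2.** *Divide $q$ into $K^M$ equal subcubes. Then $A'=A\setminus\Theta_j(A,q)$ meets at most $CK^{j-1}$ of them, where $C$ depends only on $M$, $r$ and the complexity of $A$.*

*Proof.* Let $\pi$ be a rank-$j$ orthogonal projection, and choose $\Sigma\subset A'$ as in (S1). Define
$$\Phi(y)=\big(y/\ell,\ \nabla P(y)/\ell^{r-1}\big)\in\mathbb R^{2M}.$$
The set $\Phi(\Sigma)$ has dimension at most $j$, and it has bounded diameter because $\Sigma\subset N_q$. By (S3), it meets at most $C(\ell/(\theta w))^j$ cells of a grid whose cells have diameter $c\theta w/\ell$. Split the preimage in $\Sigma$ of each cell into its boundedly many components.

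On such a component $\Sigma'$, the point varies by at most $c\theta w$ and $\nabla P$ varies by at most $c\theta s/w$. Integrating $\nabla P-\nabla P(y)$ along a curve from (S2) gives the third inequality defining $U_q(y)$, provided $c$ is small. Hence $\Sigma'\subset A\cap U_q(y)$ for every $y\in\Sigma'$.

Since $y\notin\Theta_j(A,q)$, the set $\pi\Sigma'$ contains no $j$-dimensional ball of radius $\eta w$. It therefore lies within distance $\eta w$ of its boundary in the range of $\pi$. This boundary has dimension at most $j-1$, so (S3) bounds the $j$-volume of $\pi\Sigma'$ by $C\eta w^j$. Summing over components, the $j$-volume of $\pi A'$ is at most $C\theta^{-j}\eta\ell^j\le CK^{-M}\ell^j$. Now apply (S4). ∎

The next proposition is the main step. It shows that few near-critical points can be surrounded by a thin level band. It does not involve the nodes.

**Proposition 4.3.** *Let $s^{1/r}\le\mu\le1$, $H>0$ and $\Lambda=(H^2/s)^\nu$. Suppose that every point $x$ of a set $E\subset[0,1)^M$ satisfies*
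$$|\nabla v(x)|\le\frac s{w(\mu)},\qquad\big|\{y\in B(x,w(\mu)):|v(y)-v(x)|\le s/2\}\big|\le H^M.$$
*Then, for $0<\tau<1$, the number of cubes of side $\mu$ needed to cover $E$ is at most*
$$C_\tau\,\Lambda\,\min\{\mu^{-1},\ \mu^{-M}/\Lambda\}^\tau.$$

*Proof.* Choose $n$ with $K^{-n-1}<\mu\le K^{-n}$, and call $1,K^{-1},\dots,K^{-n}$ the *scales*. Let $q(x,\ell)$ be the half-open $K$-adic cube of side $\ell$ containing $x$. For $x\in E$ we have $|\nabla v(x)|\le\mu^{r-1}$, so $x\in N_{q(x,\ell)}$ at every scale.

*Step 1: types.* Fix $x\in E$, and put $\ell_{M+1}=1$ and $A_{M+1}=[0,1)^M$. For $j=M,\dots,1$, let $\ell_j$ be the smallest scale $\ell\le\ell_{j+1}$ for which
$$x\in\Theta_j\big(A_{j+1}\cap N_{q(x,\ell)},\,q(x,\ell)\big),$$
and let $A_j$ be this set at $\ell=\ell_j$. If there is no such scale, call $j$ *idle* and put $\ell_j=\ell_{j+1}$ and $A_j=A_{j+1}$.

In both cases $x\in A_j$. There are only $M$ steps, so the complexity of every $A_j$ is bounded in terms of $M$ and $r$. The *type* of $x$ consists of the scales $\ell_1\le\dots\le\ell_M$ and the set of idle indices. Write $w_j=w(\ell_j)$, so that $w_1\ge\dots\ge w_{M+1}=\sqrt s$.

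*Step 2: the volume forced by a type.* We prove the following by downward induction on $j=M+1,\dots,1$. If $y\in A_j$ and $|\nabla v(y)|\le js/w_j$, then the set
$$Y_j(y)=\big\{y':|y'-y|\le(M+2-j)\theta w_j,\ \ |v(y')-v(y)|\le(M+2-j)s_0\big\}$$
satisfies
$$|Y_j(y)|\ge c_K\,w_j^{\,j-1}\prod_{i=j}^Mw_i. \tag{4.5}$$
For $j=M+1$, this follows from (4.4). For idle $j$, it follows directly from the case $j+1$.

Otherwise, let $q=q(x,\ell_j)$. Some projection of $A_{j+1}\cap U_q(y)$ contains a $j$-dimensional ball of radius $\eta w_j$. Hence $A_{j+1}\cap U_q(y)$ contains at least $(\eta w_j/(2w_{j+1}))^j$ points $y'$ with mutual distances greater than $2w_{j+1}$. By (4.3), each satisfies
$$|\nabla v(y')|\le(j+1)s/w_{j+1},\qquad Y_{j+1}(y')\subset Y_j(y).$$
The sets $Y_{j+1}(y')$ are disjoint because $(M+1)\theta\le1$. Adding their volumes proves (4.5).

Now take $j=1$ and $y=x$, which is allowed since $w_1\le w(\mu)$. The hypothesis on $E$ gives $c_K\prod_{i\le M}w_i\le H^M$. Equivalently,
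$$\Pi:=\prod_{j=1}^M\ell_j^{-1}\le C_K\Lambda. \tag{4.6}$$

*Step 3: counting a type.* Fix a type that occurs, and let $q$ be a $K$-adic cube whose side $\ell$ is a scale. Put $d(\ell)=\#\{j\le M:\ell_j\le\ell\}$.

Suppose that $d(\ell)<M$, and let $j=d(\ell)+1$, so that $\ell<\ell_j$. The set $A_{j+1}$ is determined by the type and the ancestors of $q$. It is therefore the same for all points of this type in $q$. By the definition of $\ell_j$, these points lie in $A_{j+1}\cap N_q$ but not in $\Theta_j(A_{j+1}\cap N_q,q)$. By Lemma 4.2, they meet at most $C_1K^{d(\ell)}$ subcubes of $q$, where $C_1=C_1(M,r)$. If $d(\ell)=M$, they trivially meet at most $K^{d(\ell)}$ subcubes.

Let $m$ be the number of scales below $\ell_M$. Multiplying over all scales, the points of this type meet at most
$$C_1^m\prod_\ell K^{d(\ell)}=C_1^m\prod_{j=1}^M\frac K{\ell_j}=C_1^mK^M\Pi$$
cubes of side $K^{-n-1}$. Since $\ell_M=K^{m-n}$, we have $\Pi\le\mu^{-M}K^{-m}$ in addition to (4.6). At most $(2m+2)^M$ types have a given $m$. The covering number is thus at most
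$$C_K\sum_{m=0}^nC_2^m\min\{\Lambda,\ \mu^{-M}K^{-m}\},\qquad C_2=C_2(M,r).$$
Choose $K$ with $K^\tau\ge2C_2$. Bounding the minimum by $\Lambda$ gives $C_\tau\Lambda\mu^{-\tau}$. Bounding it by $\Lambda^{1-\tau}(\mu^{-M}K^{-m})^\tau$ gives $C_\tau\Lambda(\mu^{-M}/\Lambda)^\tau$. ∎

**4.3. The Inequality.** We first obtain an estimate of weak type.

**Proposition 4.4.** *If $v$ is $\mathbb Z^M$-periodic and $v\le0$ on $S_h$, then for all $t\ge1$ and $\tau>0$,*
$$\big|\{x\in[0,1)^M:v(x)>th^r\}\big|\le C_\tau t^{-\nu+\tau}.$$

*Proof.* We may assume that $s=th^r\le1$ and that $\tau$ is small. Let
$$E(s)=\{x\in[0,1)^M:s<v(x)\le2s,\ |\nabla v(x)|\le s^{1-1/r}\}.$$
By (4.2), Proposition 4.3 applies to $E(s)$ with $\mu=w(\mu)=s^{1/r}$ and $H^M=Ch^M\log^3(2+t)$. Here $\Lambda$ equals $Ch^{-M}t^{-\nu}$ times a power of $\log(2+t)$, and $\mu^{-M}/\Lambda\le Ct^\nu$. Therefore $C_\tau h^{-M}t^{-\nu+\tau/2}$ cubes of side $s^{1/r}$ cover $E(s)$.

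We pass to near-critical points by Ekeland's penalization. Let $g=(v^+)^{1/r}$. Given $y$ with $v(y)>s$, let $x$ maximize $g(x)-|x-y|/(2r)$ over $\mathbb R^M$. Then
$$v(x)>s,\qquad|x-y|\le2rg(x),\qquad|\nabla g(x)|\le1/(2r).$$
The last inequality says that $|\nabla v(x)|\le\frac12v(x)^{1-1/r}$. Hence, modulo $\mathbb Z^M$, the point $y$ lies within $C(2^is)^{1/r}$ of $E(2^is)$ for some $i\ge0$.

By (4.2), a ball of radius $C(2^is)^{1/r}$ meets $\{v>s\}$ in volume at most $C2^{iM/r}h^M\log^3(2+2^it)$. The total volume is therefore at most
$$C_\tau\sum_{i\ge0}2^{iM/r}(2^it)^{-\nu+\tau}.$$
For $\tau<\nu-M/r$, this is at most $C_\tau t^{-\nu+\tau}$. ∎

**Theorem 4.5.** *Let $r>0$ and $1\le p<\infty$. For every dyadic $h\le1$, there is a set of at most $Ch^{-M}$ points on the torus $\mathbb R^M/\mathbb Z^M$ with the following property. If $v\in C^r$ is nonpositive at these points, then*
$$\|v^+\|_{L^p}\le Ch^{\min\{r,r^*\}}\|v\|_r\qquad\text{for }r\ne r^*.$$
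*For $r=r^*$, the bound is $C_\tau h^{r^*-\tau}\|v\|_r$ for every $\tau>0$.*

*Proof.* Normalize $\|v\|_r=1$. For $r>2$, we use $S_h$.

*The case $r\le r^*$.* If $2<r<r^*$, then $p<\nu$, and integrating Proposition 4.4 gives $\|v^+\|_{L^p}\le Ch^r$. If $r=r^*$, then $p=\nu$, and integration over $t\le h^{-r}$ gives the stated bound.

If $r\le2$, choose $r'\in(2,r^*)$ and use the nodes for $r'$. A symmetric mollifier of width $h$ gives $\tilde v$ with $\|v-\tilde v\|_\infty\le Ch^r$ and $\|\tilde v\|_{r'}\le Ch^{r-r'}$. Apply the result for $r'$ to $\tilde v-Ch^r$.

*The case $r>r^*$, low levels.* Now $p>\nu$. We may assume that $h$ is small. Fix a small $\delta\in(0,r-2)$, to be restricted below. For sufficiently small $\tau$, Proposition 4.4 gives
$$\int\min\{v^+,h^{2+\delta}\}^p\le C_\tau h^{rp-(r-2-\delta)(p-\nu+\tau)}\le C_\tau h^{2p+M},$$
because $rp-(r-2)(p-\nu)=2p+M$.

*The case $r>r^*$, high levels.* It remains to integrate $v^p$ over the components $G$ of $\{v>0\}$ on which $\max v>h^{2+\delta}$. Let $x$ maximize $v$ on $G$, and let $s$ be the dyadic number with $s<v(x)\le2s$. Since $\nabla v(x)=0$ and some node lies within $\sqrt Mh$ of $x$, we have $s\le Ch^2$. Put
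$$a=2+h^2/s,\qquad\gamma=\min\{1,r-2\},\qquad l=ba^M\sqrt s,\qquad\mu=c_b\,a^{-2M/\gamma},$$
where $b$ is a large constant and $c_b$ a small one. Since $a\le4h^{-\delta}$, we can fix $\delta=\delta(M,r)$ so that $l^{2+\gamma}/s\to0$ and $s^{1/r}/\mu\to0$ uniformly as $h\to0$. In particular, $l\le s^{1/r}\le\mu/6$ for small $h$.

Let $\kappa\ge0$ be the least eigenvalue of $-D^2v(x)$, and suppose that $\kappa l^2\le s/4$. The Hessian is $\gamma$-Hölder continuous. Taylor's formula then gives $v>s/2$ on a cylinder about $x$ of length $l$ along the corresponding eigenvector and of radius $c\sqrt s$. Its volume is at least $cba^{M/2}h^M$. By (4.2), this volume is at most $Ch^M\log^3(Cba^M)$. For large $b$, these bounds are incompatible for all $a\ge2$. Hence
$$\kappa>\frac s{4l^2}=\frac1{4b^2a^{2M}}.$$

For small $c_b$, it follows that $-D^2v\ge(\kappa/2)I$ on $B(x,2\sqrt M\mu)$. Thus $x$ is the only critical point in this ball. Moreover, $v\le2s-9\kappa l^2<0$ on the sphere of radius $6l$ about $x$, so $G\subset B(x,6l)$. By concavity, $v>s/2$ on $(x+G)/2$. Now (4.2) gives
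$$\int_Gv^p\le Cs^ph^M\log^3(2+a).$$

For fixed $s$, apply Proposition 4.3 to the maximizers $x$, with the above $\mu$. Since $w(\mu)\le\min\{s^{1/r},Cha^C\}$, the bound (4.2) permits $H^M=Ch^M\log^3(2+a)$. A cube of side $\mu$ contains at most one maximizer, so there are at most $C_\tau a^{\nu+\tau}$ of them. Finally, $s\le Ch^2/a$. The total contribution is at most
$$C_\tau h^{2p+M}\sum_{\text{dyadic }s\le Ch^2}(2+h^2/s)^{\nu-p+2\tau},$$
and the sum is bounded once $2\tau<p-\nu$. Since $2p+M=pr^*$, the proof is complete. ∎

## 5. Optimal Rates

**5.1. The Saturation Theorem.** We now match the lower bound of Section 3.

**Theorem 5.1.** *Let $r>0$, $1\le p<\infty$ and $0<\beta<1$, and let $\rho$ be as in Section 2. Let $e_Q$ be the infimum of $e(R)$ over coherent rules with $Q$ scenarios for $\sigma_p$. If $r\ne r^*=2+M/p$, then*
$$c\,Q^{-\min\{r,r^*\}/M}\le e_Q\le C\,Q^{-\min\{r,r^*\}/M}.$$
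*If $r=r^*$, the lower bound persists and $e_Q\le C_\tau Q^{-r^*/M+\tau}$ for every $\tau>0$. The same bounds hold for the infimum over monetary rules. For CVaR, $r^*=M+2$.*

*Proof.* The lower bound is Theorem 3.2. For the upper bound, we may assume that $Q$ is large. Choose a dyadic $h\le CQ^{-1/M}$ for which Theorem 4.5 uses at most $Q$ points. Let $S$ be their image under
$$\psi(x)=\big((1-\cos2\pi x_i)/2\big)_{i=1}^M.$$
The image of Lebesgue measure on the torus under $\psi$ has density at least $(2/\pi)^M$ on $\Xi$.

Let $\|X\|_r\le1$ and $t=\max_SX$. Then $v=X\circ\psi-t$ is nonpositive at the nodes, and $\|v\|_r\le C$. By (2.1),
$$\sigma_p[X]-t\le(1-\beta)^{-1}\|(X-t)^+\|_{L^p_\rho}\le C\|v^+\|_{L^p}.$$
Theorem 4.5 thus bounds $\Delta(S)$, and Lemma 3.1 supplies the rule. ∎

The proof of saturation used the fact that CVaR ignores favorable outcomes. Giving them any positive weight changes the answer.

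**Proposition 5.2.** *Let $\sigma=\lambda\mathbb E+(1-\lambda)\mathrm{CVaR}_\beta$ with $0<\lambda\le1$. For every $r>0$, there are coherent rules with $Q$ scenarios and $e(R)\le C_\lambda Q^{-r/M}$.*

*Proof.* For bounded $v$, we have $\sigma[v]\le(1-\beta)^{-1}\mathbb E[v^+]-\lambda\mathbb E[v^-]$. On the unit cube, polynomials of degree less than $r$ satisfy $\|\nabla P\|_\infty\le C\int|P|$. Hence there is a finite interior grid such that $P\le0$ on the grid implies
$$\int P^+\le\lambda(1-\beta)\frac{\rho_0}{\rho_1}\int P^-.$$
Divide $\Xi$ into cubes of side $h$, and let $S$ contain a scaled copy of this grid in each. For large $Q$, we can have $\#S\le Q$ and $h\le C_\lambda Q^{-1/M}$. Every piecewise polynomial $v$ of degree less than $r$ with $v\le0$ on $S$ then satisfies $\sigma[v]\le0$.

If $\|X\|_r\le1$, its piecewise Taylor polynomial $P$ satisfies $|X-P|\le Ch^r$. Taking $v=P-\max_SX-Ch^r$ gives $\Delta(S)\le2Ch^r$. Now apply Lemma 3.1. ∎

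**5.2. The Optimal Control Problem.** Suppose that $u(\xi;z)=u_0(\xi)+B(\xi)z$, where
$$u_0\in C^r(\Xi;L^2(\Omega_o)),\qquad B\in C^r\big(\Xi;\mathcal L(\mathcal Z,L^2(\Omega_o))\big). \tag{5.1}$$
This holds for a linear, uniformly elliptic Dirichlet problem with distributed control, coefficient in $C^r(\Xi;L^\infty(\Omega))$ and source in $C^r(\Xi;H^{-1}(\Omega))$.

**Corollary 5.3.** *Assume (5.1), let $\sigma=\mathrm{CVaR}_\beta$, and use the rule constructed in Theorem 5.1. Then $J_Q$ is $\alpha$-strongly convex. If $r\ne M+2$, the minimizers $z^*$ of $J$ and $z_Q$ of $J_Q$ satisfy*
$$|J_Q(z_Q)-J(z^*)|+\|z_Q-z^*\|_{\mathcal Z}^2\le CQ^{-\min\{r,M+2\}/M},$$
*where $C$ also depends on $\alpha$, $\bar u$ and the norms in (5.1). For $r=M+2$, the bound holds with an extra factor $C_\tau Q^\tau$.*

*Proof.* Each $T(\xi;\cdot)$ is convex, continuous and nonnegative. By coherence, $J$ and $J_Q$ are continuous and $\alpha$-strongly convex. Comparison with $z=0$ shows that both minimizers lie in the ball $\alpha\|z\|_{\mathcal Z}^2\le\max_\Xi T(\cdot;0)$. On this ball $\|T(\cdot;z)\|_r\le C$, so Lemma 3.1 gives $|J-J_Q|\le C\Delta(S)$. This bounds the difference of the optimal values. Adding the two strong convexity inequalities gives
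$$\alpha\|z_Q-z^*\|_{\mathcal Z}^2\le(J-J_Q)(z_Q)-(J-J_Q)(z^*)\le C\Delta(S).\qquad∎$$

**Remark 5.4.** No monetary rule chosen independently of the data improves the exponent for the optimal values. Let $\Omega_o=\Omega$ and $\bar u=0$, and let $\Omega_c$ be a subdomain whose closure does not contain $\Omega$. Let $B$ be the inverse of the Dirichlet operator $-\nabla^2$, restricted to $L^2(\Omega_c)$. Choose $\varphi\in C_c^\infty(\Omega\setminus\overline{\Omega_c})$ with $\|\nabla^2\varphi\|_{L^2}=1$. Then $\nabla^2\varphi$ is orthogonal to the range of $B$.

Given $\|X\|_r\le1$, choose the source so that $u_0=\sqrt{2+X}\,\nabla^2\varphi$. Then $T(\xi;z)=2+X(\xi)+\|Bz\|^2$. The optimal values differ by exactly $\frac12|R[X]-\sigma[X]|$, so Theorem 3.2 applies.

## 6. Conclusions

For a density on a cube that is bounded above and away from zero, coherent discretizations of CVaR can exploit $M+2$ derivatives of the cost and no more. For the uniform density, their best rate $Q^{-1-2/M}$ is out of reach of positive quadrature and of the usual sparse grids, with or without smoothing.

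These are worst-case statements for fixed scenarios and fixed $M$, and individual problems may converge faster. Evaluating (3.1) requires no further PDE solves, but it is a convex minimization whose cost we have not analyzed. We have not determined the exact factor at $r=r^*$, and we do not claim that the bound on the controls is sharp.
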